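# Smoothed Guidance Vector Fields Have an Almost Globally Attracting Limit Cycle Below an Order-Optimal Smoothing Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gonçalves, Wu, Rezende and Yao smooth the closest-point guidance vector field of a closed curve by a Gaussian average of width $r$. For small $r$, they prove that almost every trajectory is trapped near the curve. We prove that almost every trajectory converges to one exponentially stable limit cycle. The result holds for simple closed $C^2$ curves of reach $\tau$ in $\mathbb R^n$ whenever $r\le c\tau/\sqrt n$, and this order cannot be improved uniformly over curves. It allows position-dependent gains whose ratio obeys size and gradient bounds, and $c$ depends only on those bounds. It also covers the field computed from nearly evenly spaced samples of step $h\le c\tau$, with no relation required between $h$ and $r$. The initial conditions that fail to converge have Hausdorff dimension less than $n$. With exact integrals, the maximum tracking error on the cycle is $(\kappa/2+o(1))r^2$, where $\kappa$ is the maximum curvature. With samples of a $C^3$ curve it is $O(r^2+h^2)$. For moving curves with uniformly positive reach and bounded, Lipschitz velocity, we prove almost global tracking with error $O(r+h)$ under similar conditions.

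## I. Introduction

A guidance vector field (GVF) encodes a path-following task as a velocity command at each configuration. Its integral curves should approach a target curve and then circulate along it. The field of Rezende, Gonçalves and Pimenta [2] does this using the closest point of the curve and the tangent there. It is discontinuous where the closest point is not unique, which is an obstacle for controllers that differentiate the command.

Gonçalves, Wu, Rezende and Yao [1] remove the discontinuity by averaging over the curve with Gaussian weights of width $r$. Their main result states that, for constant gains and $r$ below an unspecified threshold, almost every trajectory enters a neighborhood of the curve and keeps moving in it. The neighborhood they construct shrinks with $r$ and has radius at least $\sqrt{2n}\,r$.

That result leaves the motion inside the neighborhood undetermined, so it does not say whether the robot settles on a path. It also concerns exact integrals, whereas a robot evaluates finite sums. The proof uses a cancellation in an integral around the curve, and this cancellation is lost under sampling. Finally, position-dependent gain ratios and moving curves are listed in [1] as future work. We address each of these points.

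Other smooth constructions start from different data. Implicit GVFs [3] require functions whose common zero set is the curve, and singularity-free GVFs [4] add a virtual coordinate. The score-based field of [5] is related to Gaussian smoothing. Its convergence theorem assumes that a learned tangent field is orthogonal to the score, and gives convergence to the zeros of the score. Learned orbitally stable policies [6] have a limit cycle by design, but its agreement with the target depends on training. In statistics, the ridge of a Gaussian-smoothed manifold is known to lie within $O(r^2\log(1/r))$ of the manifold [7]. That estimate does not concern a circulating flow.

Several tools used below come from earlier work. We use Rantzer's density method [8] with the density introduced in [1]. The stability proof is a time-averaged form of transverse contraction [9], [10]. Deriving dimension bounds from volume growth rates goes back to [11]. The cancellation used for moving curves is the continuity equation for Gaussian mixtures, familiar from flow matching [12].

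Under the assumptions of Section II, our **contributions** are the following.

- **Practical:** the convergence guarantee applies to the sampled field. A number of samples proportional to length over reach suffices, however small $r$ is. Gains may depend on position, and a tracking bound holds for moving curves.

- **Theoretical:** for static curves, trapping in a neighborhood is strengthened to convergence to a single limit cycle, and the measure-zero exceptional set is given a dimension bound. For exact integrals, we determine the leading term of the tracking error and the worst-case order of the admissible smoothing.

### A. Basic Definitions

Throughout, $n\ge2$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, $\operatorname{Tr}$ for the trace, and $\dim_H$ for Hausdorff dimension. Gradients and divergences are taken in the configuration $p\in\mathbb R^n$. The *multipliers* of a periodic orbit are the eigenvalues of the derivative of its Poincaré return map.

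## II. Methodology

### A. The Original Vector Field

**Definition 1.** A *regular curve* $\mathcal C\subset\mathbb R^n$ is an oriented, embedded, closed $C^2$ curve. We use the following notation.

- Its length is $\ell$, and $\gamma:\mathbb R/\ell\mathbb Z\to\mathcal C$ is an arc-length parametrization.
- Its unit tangent at $\xi$ is $T(\xi)$, and $\kappa=\max\|\gamma''\|$.
- The distance from $p$ to $\mathcal C$ is $d(p)$.
- Its *reach* $\tau>0$ is the largest number such that every $p$ with $d(p)<\tau$ has a unique closest point $\chi(p)\in\mathcal C$. ∎

For a static curve, the field of [2] has the form $G(\chi-p)+HT(\chi)$. In [1], $G$ and $H$ are positive constants, and evaluation at $\chi$ is replaced by a Gaussian average.

### B. The Modified Vector Field

We treat the integral of [1] and its numerical implementation together.

**Definition 2.** A *quadrature of step $h$* is a measure $\mu$ on $\mathcal C$ of one of two kinds. For $h=0$, it is arc length. For $h>0$, it is $h\sum_i\delta_{\xi_i}$, where the samples $\xi_i$ cut $\mathcal C$ into arcs with lengths in $[h/2,h]$. For $r>0$, put

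$$
Z(p)=\int e^{-\|\xi-p\|^2/2r^2}d\mu(\xi),\qquad
\mathbb E[f]=\frac1{Z(p)}\int f\,e^{-\|\xi-p\|^2/2r^2}d\mu(\xi).
$$

The *smoothed field* is

$$
\Psi(p)=G(p)\,\mathbb E[\xi-p]+H(p)\,\mathbb E[T(\xi)].\tag{1}
$$

For $\Lambda\ge1$, the gains are *$\Lambda$-admissible* if they are positive and infinitely differentiable, and $k=\tau G/H$ satisfies

$$
\frac1{\Lambda(1+d/\tau)}\le k\le\Lambda,\qquad \tau\|\nabla k\|\le\Lambda k
$$

everywhere. ∎

The field (1) is infinitely differentiable on $\mathbb R^n$. Any positive constant gains are admissible, with $\Lambda=\max(k,1/k)$. For such gains, $h=0$ gives the field analyzed in [1], and $h>0$ gives the field implemented there. The lower bound on $k$ lets $G$ decay like $1/d$, so commands of bounded speed are allowed.

The following is our main result.

**Proposition 1.** *For every $\Lambda\ge1$ there are $c,C>0$, depending only on $\Lambda$, with the following property. Take a regular curve, $\Lambda$-admissible gains and a quadrature of step $h$, and suppose that*

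$$
0<r\le \frac{c\,\tau}{\sqrt n},\qquad 0\le h\le c\,\tau.\tag{2}
$$

*Put $\varepsilon=(r+h)/\tau$ and $\eta=\varepsilon+nr^2/\tau^2$. Then the system $\dot p=\Psi(p)$ satisfies the following.*

1. *It has a periodic orbit $\Gamma=\{\Gamma(s):s\in\mathbb R/\ell\mathbb Z\}$, where the closest point to $\Gamma(s)$ is $\gamma(s)$. At $\Gamma(s)$ we have $d\le C(r+h)$ and $\|\Psi/H-\gamma'(s)\|\le C\varepsilon$. The multipliers of $\Gamma$ have modulus at most*
$$
\exp\Big(-(1-C\varepsilon)\oint_\Gamma G\,dt\Big)<1.
$$
*Every trajectory that meets $\{d\le\tau/2\}$ converges exponentially to $\Gamma$.*

2. *The set $\mathcal S$ of initial conditions that do not converge to $\Gamma$ is closed, and*
$$
\dim_H\mathcal S\le n-\frac{1-C\eta}{1+\beta}<n,\qquad \beta=\sup_{d\ge\tau/2}\frac{H}{Gd}\le3\Lambda.
$$
*In particular, almost every trajectory converges to $\Gamma$.*

3. *Suppose $h=0$. Let $\gamma_r(s)=\int_{\mathbb R}\gamma(s+u)\varphi_r(u)\,du$, where $\varphi_r$ is the centered normal density of variance $r^2$. Then*
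$$
\|\Gamma(s)-\gamma_r(s)\|\le \frac{Cr^3}{\tau^2},\qquad \max_\Gamma d\le\frac{\kappa r^2}2+\frac{Cr^3}{\tau^2}.
$$
*For a fixed curve and fixed gains, $r^{-2}\max_\Gamma d\to\kappa/2$ as $r\to0$.*

4. *If $\gamma$ is $C^3$, then for all $r,h$ satisfying (2),*
$$
\max_\Gamma d\le C\big(1+\tau^2\max\|\gamma'''\|\big)\frac{(r+h)^2}{\tau}.
$$

The proof is in the Appendix.

With constant gains and $h=0$, the first two statements imply the convergence statement of [1, Proposition 1]. The constants do not depend on the dimension or on the length of the curve.

The regime $h\gg r$ needs a separate idea. There the field switches rapidly between neighboring samples, and its Jacobian is not uniformly bounded. We show that the large part of the Jacobian is controlled by the time derivative of a small function, so it is bounded on average along trajectories near the curve.

### C. Moving Curves

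Let $\gamma(\theta,t)$, with $\theta\in\mathbb R/\mathbb Z$ and $t\ge0$, be a $C^2$ map. Suppose each $\gamma(\cdot,t)$ parametrizes a regular curve $\mathcal C_t$ at constant speed. We assume a uniform lower bound on the reach, and choose the unit of length so that every reach is at least $1$.

Regard $w=\partial_t\gamma$ as a function on $\mathcal C_t$, and let $w^\perp=w-(w^\top T)T$. Use either arc length, or samples $\gamma(\theta_i,t)$ with fixed $\theta_i$ that form a quadrature of step at most $h$ at each time. Following the feedforward idea of [2], define

$$
\Psi(p,t)=G(p,t)\,\mathbb E[\xi-p]+H(p,t)\,\mathbb E[T]+\mathbb E[w^\perp].\tag{3}
$$

Here $d$, $\chi$ and $\mathbb E$ refer to $\mathcal C_t$.

**Proposition 2.** *In this setting, suppose that $w$ is bounded by $\Lambda$ and $\Lambda$-Lipschitz on each $\mathcal C_t$. Suppose also that the gains are smooth and satisfy*

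$$
\frac1{\Lambda(1+d)}\le G,H\le\Lambda,\qquad\|\nabla G\|\le\Lambda G,\qquad\|\nabla H\|\le\Lambda.
$$

*There are $c,C>0$, depending only on $\Lambda$, such that the following holds for $0<r\le c/\sqrt n$ and $h\le c$. For almost every $p(0)$, the solution of $\dot p=\Psi(p,t)$ satisfies, for all sufficiently large $t$,*

$$
d\le C(r+h),\qquad \|\dot p-HT(\chi)-w^\perp(\chi)\|\le C(r+h),\qquad T(\chi)^\top\dot p\ge H/2.
$$

The proof is in the Appendix.

## III. Choosing the Parameters

Neither restriction in (2) can be dropped. For exact integrals and constant gains, however, a bound on the mean square error holds at every $r$.

**Proposition 3.** *Let $G$ and $H$ be positive constants.*

1. *For each $n\ge2$ there is a regular curve in $\mathbb R^n$, independent of $G$ and $H$, for which (1) with $h=0$ has an asymptotically stable equilibrium whenever $r\ge10\tau/\sqrt n$.*

2. *If a circle is sampled with constant arc spacing $h>2H/G$, then (1) has an asymptotically stable equilibrium for all sufficiently small $r$.*

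3. *For any regular curve, $h=0$ and any $r>0$, almost every trajectory satisfies*
$$
\limsup_{t\to\infty}\frac1t\int_0^t d(p(s))^2\,ds\le nr^2.
$$

The proof is in the Appendix. The first example is analogous to the extra central mode of a Gaussian mixture placed on the vertices of a simplex [13]. The third statement combines a density with the Borel–Cantelli lemma, a combination also used in [14].

***Practical Observation 1.*** *The worst-case scale for $r$ is the reach divided by $\sqrt n$. A longer curve with the same reach does not require a smaller $r$.*

***Practical Observation 2.*** *Convergence does not require $h$ to be small compared with $r$. The heuristic $h\ll r$ of [1] remains relevant to the size of the derivatives of the command.*

## IV. Conclusion

For admissible gains and parameters satisfying (2), the smoothed GVF has an exponentially stable limit cycle that attracts all initial conditions outside a set of dimension less than $n$. The tracking error is quadratic for exact integrals, and also for samples when the curve is $C^3$. These results concern the first-order system $\dot p=\Psi$.

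The following questions remain open:

- finding good numerical values of $c$ and $C$, which we have not computed;
- determining the best bound on $\dim_H\mathcal S$;
- obtaining a quadratic error bound for moving curves.

## V. Appendix

We rescale lengths so that $\tau=1$. Lemmas 1–5 use only that the reach is at least $1$. Thus $\varepsilon=r+h$ and $\eta=\varepsilon+nr^2$. The letter $C$ and the constants in $O(\cdot)$ depend only on $\Lambda$. We assume (2), with $c\le1/8$ chosen last and small enough in terms of these constants.

We use two published facts.

- **Federer [15, Theorem 4.18].** A regular curve has reach at least $\tau_0$ if and only if, for all $\xi,\chi\in\mathcal C$, the component of $\xi-\chi$ orthogonal to $T(\chi)$ has norm at most $\|\xi-\chi\|^2/(2\tau_0)$.
- **Boissonnat, Lieutier and Wintraecken [16, Theorem 1].** If the reach is at least $1$ and $\|\xi-\chi\|<2$, then the distance from $\xi$ to $\chi$ along $\mathcal C$ is at most $2\arcsin(\|\xi-\chi\|/2)\le\frac\pi2\|\xi-\chi\|$.

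The first gives $\kappa\le1$, and hence $\ell\ge2\pi$ by Fenchel's theorem. The second then shows that $T$ is $2$-Lipschitz for the Euclidean distance.

When $d=d(p)\le1/2$, we write

$$
\chi=\gamma(\sigma),\quad y=p-\chi,\quad T_0=\gamma'(\sigma),\quad \Pi=I-T_0T_0^\top,\quad \rho=\|\xi-\chi\|.
$$

Derivatives of $\gamma$ without an argument are evaluated at $\sigma$. Federer's inequality reads $\|\Pi(\xi-\chi)\|\le\rho^2/2$, so

$$
g(\xi):=\frac{\|\xi-p\|^2-d^2}2=\frac{\rho^2}2-y^\top(\xi-\chi)\in\Big[\frac{(1-d)\rho^2}{2},\frac{(1+d)\rho^2}{2}\Big].\tag{4}
$$

The same computation shows that $\chi$ is the closest point to $\chi+y$ for every $y\perp T(\chi)$ with $\|y\|<1$. The implicit function theorem, applied to $y^\top\gamma'(\sigma)=0$, shows that $\sigma$ is $C^1$ and

$$
\dot\sigma=\frac{T_0^\top\dot p}{1-y^\top\gamma''},\qquad \dot y=\dot p-\dot\sigma T_0.\tag{5}
$$

For every $p$, define $\operatorname{Cov}[f,\xi]=\mathbb E[f\xi^\top]-\mathbb E[f]\mathbb E[\xi]^\top$ and

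$$
F=\mathbb E[\xi-p],\quad M=\mathbb E\|\xi-p\|^2\ge d^2,\quad\Sigma=\operatorname{Cov}[\xi,\xi],\quad V=\frac{\operatorname{Tr}\Sigma}{r^2}.
$$

As in [1], differentiation under the integral gives

$$
r^2\nabla\ln Z=F,\qquad \frac{\partial}{\partial p}\mathbb E[f(\xi)]=\frac{\operatorname{Cov}[f,\xi]}{r^2}.\tag{6}
$$

**Lemma 1.** *Let $d\le1/2$ and $L=\int e^{-g/r^2}d\mu$. Then*

$$
\tfrac\varepsilon2e^{-\varepsilon^2/4r^2}\le L\le C\varepsilon.
$$

*Moreover, $\mathbb E[\rho^m\mathbf 1_{\rho>2\varepsilon}]\le Cr^m$ and $\mathbb E[\rho^m]\le C\varepsilon^m$ for $m=1,\dots,4$.*

*Proof.* The arc of length $\varepsilon$ centered at $\chi$ has measure at least $\varepsilon/2$. Indeed, for $h>0$ it contains at least $\lfloor\varepsilon/h\rfloor\ge\varepsilon/2h$ samples. On this arc $g\le\varepsilon^2/4$ by (4). This proves the lower bound on $L$.

For $\varepsilon\le x<2$, the set $\{\rho\le x\}$ lies in an arc of length $\pi x$, so its measure is at most $2\pi x+h\le8x$. This holds for any center $\chi\in\mathcal C$.

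For $x\ge2$, a maximal $1$-separated subset of $\{\rho\le x\}$ has at most $(1+2x)^n\le e^{nx^2}$ points, by comparison of volumes. The unit balls about these points cover the set, and each has measure at most $8$. Since $nr^2\le1/64$, in both cases

$$
\mu\{\rho\le x\}\le8x\,e^{x^2/64r^2}\qquad(x\ge\varepsilon).
$$

Put $\zeta=\varepsilon/r\ge1$. For $j\ge2$, the shell $j\varepsilon<\rho\le(j+1)\varepsilon$ contributes to $L$ at most

$$
8(j+1)\varepsilon\exp\Big(\frac{(j+1)^2\zeta^2}{64}-\frac{j^2\zeta^2}4\Big)\le8(j+1)\varepsilon\,e^{-3j^2\zeta^2/16}.
$$

Summing these terms and adding $\mu\{\rho\le2\varepsilon\}\le16\varepsilon$ gives $L\le C\varepsilon$. Dividing the shell estimates by the lower bound on $L$ gives

$$
\mathbb E[\rho^m\mathbf 1_{\rho>2\varepsilon}]\le16\,r^m\sum_{j\ge2}(j+1)^{m+1}\zeta^me^{-j^2\zeta^2/8}.
$$

The sum is bounded uniformly in $\zeta\ge1$. The last assertion follows because $r\le\varepsilon$. ∎

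**Lemma 2.** *If $d\le1/2$ and $f:\mathcal C\to\mathbb R^n$ is $2$-Lipschitz, then*

$$
\|\operatorname{Cov}[f,\xi]\|\le2r^2V,\qquad
\|\operatorname{Cov}[f,\xi]\,\Pi\|+\operatorname{Tr}(\Pi\Sigma\Pi)\le C\varepsilon r^2(1+V).
$$

*Proof.* Let $\xi,\xi'$ be independent, each with the law that defines $\mathbb E$. Then

$$
\operatorname{Cov}[f,\xi]=\tfrac12\mathbb E\big[(f(\xi)-f(\xi'))(\xi-\xi')^\top\big],\qquad r^2V=\tfrac12\mathbb E\|\xi-\xi'\|^2.
$$

This gives the first bound. For the second, it suffices to estimate $\mathbb E\big[\|\xi-\xi'\|\,\|\Pi(\xi-\xi')\|\big]$. Let $\bar\rho=\max(\|\xi-\chi\|,\|\xi'-\chi\|)$.

If $\bar\rho\le2\varepsilon$, the two points have parameters $\sigma+u$ and $\sigma+u'$ with $|u|,|u'|\le\pi\varepsilon$. Since $\|\Pi\gamma'(\sigma+s)\|\le|s|$,

$$
\|\Pi(\xi-\xi')\|\le\pi\varepsilon|u-u'|\le5\varepsilon\|\xi-\xi'\|.
$$

These pairs contribute at most $10\varepsilon r^2V$.

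For the remaining pairs, use $\|\xi-\xi'\|\le2\bar\rho$ and $\|\Pi(\xi-\xi')\|\le\bar\rho^2$. By Lemma 1, they contribute at most $Cr^3\le C\varepsilon r^2$. ∎

Let $q(\xi)=T(\xi)^\top(\xi-p)$. The analysis in [1] rests on the identity $\mathbb E[q]=0$, which holds for $h=0$. The next estimate replaces it for any quadrature.

**Lemma 3.** *At every $p\in\mathbb R^n$, we have $\mathbb E|q|\le5\varepsilon(1+\sqrt M)$.*

*Proof.* There is a $\mu$-preserving bijection $R$ of the support of $\mu$ that advances each point by an arc length in $[\varepsilon/4,\varepsilon]$. For $h=0$, advance by $r$. For $h>0$, advance by $\lceil r/h\rceil$ samples.

Let $W(\xi)=\|\xi-p\|^2/2$. For $\xi=\gamma(s)$, the bound $\kappa\le1$ gives

$$
W(\gamma(s+u))-W(\xi)\le uq(\xi)+(1+\|\xi-p\|)u^2/2.
$$

Hence, at each $\xi$, at least one of the two numbers $W(\xi)-W(R^{\pm1}\xi)$ is at least

$$
\Delta(\xi)=\varepsilon|q(\xi)|/4-(1+\|\xi-p\|)\varepsilon^2/2.
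$$

Since $R$ preserves $\mu$, we have $\mathbb E\exp\big((W-W\circ R^{\pm1})/r^2\big)=1$ for both signs. Thus $\mathbb E e^{\Delta/r^2}\le2$, and Jensen's inequality gives $\mathbb E\Delta\le r^2\ln2$. Therefore

$$
\mathbb E|q|\le\frac{4r^2\ln2}\varepsilon+2\varepsilon(1+\sqrt M)\le5\varepsilon(1+\sqrt M).\qquad∎
$$

The next two lemmas are stated for the field (3). They apply in particular to the normalized static field

$$
X=\Psi/H=kF+\mathbb E[T],
$$

which has gains $k$ and $1$, and $w=0$. These fields grow at most linearly in $p$, so their flows are forward complete. For moving curves, we normalize $\mu$ to have mass one when defining $Z$. It is then a fixed measure in $\theta$, and $\mathbb E$ is unchanged.

**Lemma 4.** *Under the hypotheses of Proposition 2, let $a=\big(\partial_tZ+\operatorname{div}(Z\Psi)\big)/Z$. Wherever $d\ge1/4$,*

$$
a=\frac{GM}{r^2}\big(1+O(\eta)\big)\ge\frac1{40\Lambda r^2}.
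$$

*Proof.* We have $\partial_tZ=-Z\,\mathbb E[w^\top(\xi-p)]/r^2$. The normal part of $w$ cancels against the last term of (3), leaving

$$
a=G\Big(\frac M{r^2}-n\Big)+\nabla G^\top F+\nabla H^\top\mathbb E[T]+\frac{\mathbb E[(H-w^\top T)q]}{r^2}.\tag{7}
$$

By Lemma 3,

$$
\Big|a-\frac{GM}{r^2}\Big|\le nG+\Lambda G\sqrt M+\Lambda+\frac{10\Lambda\varepsilon(1+\sqrt M)}{r^2}.
$$

For $d\ge1/4$ we have $\sqrt M\ge1/4$, $G\sqrt M\ge1/(5\Lambda)$ and $GM\ge1/(20\Lambda)$. The right side is therefore at most $C\eta\,GM/r^2$. Take $c$ small enough that $C\eta\le1/2$. ∎

**Lemma 5.** *Under the hypotheses of Proposition 2, there is $C_1=C_1(\Lambda)$ such that the tube $\mathcal T=\{d\le C_1\varepsilon\}$ is positively invariant. Every trajectory that meets $\{d\le1/2\}$ enters $\mathcal T$. In $\mathcal T$,*

$$
F=O(\varepsilon),\qquad\Psi=HT_0+w^\perp(\chi)+O(\varepsilon).
$$

*Proof.* The functions $\xi$, $T$ and $w^\perp$ are $C$-Lipschitz on the curve. For $d\le1/2$, Lemma 1 thus gives

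$$
F=-y+O(\varepsilon),\qquad\Psi=-Gy+HT_0+w^\perp(\chi)+O(\varepsilon).
$$

The closest point is $C^1$ in $(p,t)$ by the implicit function theorem, and its velocity differs from $w^\perp(\chi)$ by a tangent vector. Hence

$$
\frac{d}{dt}\frac{\|y\|^2}2=y^\top(\Psi-w^\perp(\chi))\le-\frac{\|y\|^2}{2\Lambda}+C\varepsilon\|y\|.
$$

With $C_1=4\Lambda C$, this gives $\dot d\le-d/(4\Lambda)$ whenever $C_1\varepsilon\le d\le1/2$. Take $c$ small enough that $C_1\varepsilon\le1/4$. All the assertions follow. ∎

In Lemmas 6–9 the curve is static, and dots denote derivatives along $\dot p=X(p)$. By (6), the Jacobian of $X$ is

$$
J=-kI+F\nabla k^\top+\frac{k\Sigma+\operatorname{Cov}[T,\xi]}{r^2}.\tag{8}
$$

**Lemma 6.** *The tube $\mathcal T$ contains a periodic orbit $\Gamma$ that projects bijectively onto $\mathcal C$ and attracts all of $\mathcal T$ exponentially. Its multipliers have modulus at most $\exp\big(-(1-C\varepsilon)\oint_\Gamma k\,dt\big)$.*

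*Proof.* In $\mathcal T$ we have $X=T_0+O(\varepsilon)$, and so $\dot\sigma=1+O(\varepsilon)$ by (5).

*Bounding the variance on average.* Let $b=T_0^\top F$, which is $O(\varepsilon)$ in $\mathcal T$. We have $T_0^\top\Sigma T_0=r^2V-\operatorname{Tr}(\Pi\Sigma\Pi)$. Equation (6) and Lemma 2 then give

$$
\dot b=\dot\sigma F^\top\gamma''+T_0^\top\Big(\frac\Sigma{r^2}-I\Big)X=V-1+O\big(\varepsilon(1+V)\big).
$$

For small $c$, this implies $1+V\le2(\dot b+2)$. Along any trajectory in $\mathcal T$, therefore,

$$
\int_0^t(1+V)\le4t+C\varepsilon.\tag{9}
$$

*Transverse contraction.* Let $\omega$ solve the variational equation $\dot\omega=J\omega$, and write $\omega=\alpha X+v$ with $v\perp X$. Since $\dot X=JX$, we get $\dot v=Jv-\dot\alpha X$, and so $v^\top\dot v=v^\top Jv$. Also,

$$
|T_0^\top v|=|(T_0-X)^\top v|\le C\varepsilon\|v\|.
$$

Write $v=\Pi v+(T_0^\top v)T_0$ and apply Lemma 2 to the covariance terms in (8). This yields

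$$
v^\top Jv\le\big(-k+C\varepsilon(1+V)\big)\|v\|^2.
$$

Together with (9), it gives

$$
\|v(t)\|\le\|\omega(0)\|\exp\Big(-\int_0^tk+C\varepsilon(1+t)\Big).\tag{10}
$$

*The return map.* The section $\{p\in\mathcal T:\sigma=0\}$ is the closed convex disc

$$
\mathcal D=\{\gamma(0)+y:\ y\perp\gamma'(0),\ \|y\|\le C_1\varepsilon\}.
$$

The flow crosses $\mathcal D$ transversally and returns to it after a time $t_1\in[\ell/2,2\ell]$. This defines a $C^1$ map $P:\mathcal D\to\mathcal D$.

The derivative of $P$ sends $\omega(0)$ to the projection of $\omega(t_1)$ onto $T_0^\perp$ along $X$. This projection equals $v-(T_0^\top v/T_0^\top X)X$, and has norm at most $(1+C\varepsilon)\|v(t_1)\|$. Since $t_1\ge\pi$ and $k\ge1/(2\Lambda)$, (10) gives

$$
\|DP\|\le\exp\Big(-(1-C\varepsilon)\int_0^{t_1}k\Big)\le e^{-\pi/(4\Lambda)}.
$$

So $P$ is a contraction. Its fixed point lies on a periodic orbit $\Gamma$ with the stated multipliers, and $\sigma$ increases strictly by $\ell$ over one period. Every trajectory in $\mathcal T$ meets $\mathcal D$. Its successive returns converge geometrically, at bounded time intervals, so it converges exponentially to $\Gamma$. ∎

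To bound the exceptional set, we compare the expansion of weighted volume with the separation of nearby trajectories.

**Lemma 7.** *The complement $\mathcal S$ of the basin of $\Gamma$ is closed, and $\dim_H\mathcal S\le n-(1-C\eta)/(1+\beta)$.*

*Proof.* By Lemmas 5 and 6, the basin consists of the points whose trajectories meet the open set $\{d<1/2\}$, and it contains $\{d\le1/2\}$. Hence $\mathcal S$ is closed, positively invariant and contained in $\{d>1/2\}$.

*An exit estimate.* Let $U=\{d>1/4\}$ and $a=\operatorname{div}(ZX)/Z$. By Lemma 4, $0<a\le2\Lambda M/r^2$ on $U$. Since $ZM$ is integrable, the measure $d\nu=Za\,dp$ on $U$ is finite.

The smooth field $Y=X/a$ on $U$ satisfies $\operatorname{div}(ZaY)=Za$. By Liouville's formula, its time-$x$ flow multiplies $\nu$ by $e^x$ wherever that flow is defined. The lifetime of a $Y$-trajectory in $U$ is

$$
A(p)=\int_0^{t_U(p)}a(p(t))\,dt,
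$$

where $p(t)$ is the $X$-trajectory from $p$, and $t_U(p)\in(0,\infty]$ is its exit time from $U$. The time-$x$ flow of $Y$ maps $\{A>x\}$ injectively into $U$. Therefore

$$
\nu\{A>x\}\le e^{-x}\nu(U).\tag{11}
$$

*Separation of trajectories.* For a unit vector $v$, (8) and the Cauchy–Schwarz inequality give

$$
v^\top Jv\le\frac{kM}{r^2}\Big(1+\frac1{k\sqrt M}+\frac{\Lambda r^2}{\sqrt M}\Big).\tag{12}
$$

At points of $\mathcal S$ we have $1/(k\sqrt M)\le1/(kd)\le\beta$. Furthermore,

$$
\nabla M=-2F+r^{-2}\,\mathbb E\big[(\xi-\mathbb E\xi)\|\xi-p\|^2\big],
$$

so $\|\nabla\ln M\|\le8+\operatorname{diam}(\mathcal C)/r^2$ on $U$. Also $\|\nabla\ln k\|\le\Lambda$.

We can thus choose $\delta_0\in(0,1/8]$ such that $k$ and $M$ vary by a factor of at most $1+\eta$ on every closed ball of radius $\delta_0$ centered in $\mathcal S$. The number $\delta_0$ may depend on all the data. By (12) and Lemma 4, any two points $p,p'$ of such a ball satisfy

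$$
v^\top J(p')v\le\lambda\,a(p),\qquad\lambda=(1+\beta)(1+C\eta).
$$

Now let $\bar p\in\mathcal S$ and $\|p-\bar p\|\le\delta<\delta_0$. As long as the two trajectories remain within $\delta_0$ of each other, $p(t)$ lies in $U$. Integrating $J$ along the segment between them gives

$$
\|p(t)-\bar p(t)\|\le\delta\exp\Big(\lambda\int_0^ta(p(s))\,ds\Big).
$$

If their distance reaches $\delta_0$, then $A(p)>\lambda^{-1}\ln(\delta_0/\delta)$. If it never does, then $A(p)=\infty$ by the lower bound in Lemma 4. By (11), the $\delta$-neighborhood of $\mathcal S$ has $\nu$-measure at most $\nu(U)(\delta/\delta_0)^{1/\lambda}$.

*Covering.* The density $Za$ has a positive lower bound on each bounded subset of $U$. Hence a maximal $\delta$-separated subset of a bounded part of $\mathcal S$ has at most $K\delta^{1/\lambda-n}$ points, with $K$ independent of $\delta$. The balls of radius $\delta$ about these points cover that part. Thus $\dim_H\mathcal S\le n-1/\lambda$, and $1/\lambda\ge(1-C\eta)/(1+\beta)$. ∎

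It remains to locate the cycle more precisely.

**Lemma 8.** *If $h=0$, then $\|\Gamma(s)-\gamma_r(s)\|\le Cr^3$ for all $s$.*

*Proof.* We first show that, for $p\in\mathcal T$ and $2$-Lipschitz $f$,

$$
\mathbb E[f]=\int_{\mathbb R} f(\gamma(\sigma+u))\varphi_r(u)\,du+O\big(r(d+r^2)\big).\tag{13}
$$

We may assume $f(\chi)=0$. For $\xi=\gamma(\sigma+u)$ with $|u|\le1$, we have $2\sin(|u|/2)\le\rho\le|u|$, so $u^2-u^4/12\le\rho^2\le u^2$. By (4), $|g-u^2/2|\le u^4+d\,u^2$, and both $g$ and $u^2/2$ are at least $u^2/8$. Thus

$$
\big|e^{-g/r^2}-e^{-u^2/2r^2}\big|\le r^{-2}(u^4+d\,u^2)\,e^{-u^2/8r^2}.
$$

On the rest of the curve, $\rho\ge2/\pi>2r$. By Lemma 1 with $m=4$, this part contributes $O(r^5)$ to both $L$ and $\int fe^{-g/r^2}d\mu$. The corresponding Gaussian integrals over $|u|>1$ are also $O(r^5)$. Consequently,

$$
L=\sqrt{2\pi}\,r+O\big(r(d+r^2)\big),
$$

$$
\int fe^{-g/r^2}d\mu=\int_{\mathbb R} f(\gamma(\sigma+u))e^{-u^2/2r^2}du+O\big(r^2(d+r^2)\big).
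$$

The last integral is $O(r^2)$. Dividing proves (13).

Let $B=\gamma_r-\gamma$, evaluated at $\sigma$. For all $u$,

$$
\|\gamma'(\sigma+u)-T_0\|\le|u|,\qquad 0\le1-T_0^\top\gamma'(\sigma+u)\le u^2/2.
$$

Since $\varphi_r$ is even, it follows that

$$
\|B\|\le r^2/2,\quad\|B'\|\le r,\quad T_0^\top B=O(r^3),\quad T_0^\top B'=O(r^2).
$$

Applying (13) to $\xi$ and to $T$ gives

$$
X=k(B-y)+T_0+B'+O\big(r(d+r^2)\big).
$$

By (5), then, $\dot\sigma=1+O(d+r^2)$.

Put $z=y-\Pi B$, which is orthogonal to $T_0$. We have

$$
\frac d{dt}(\Pi B)=\dot\sigma\big(\Pi B'-(T_0^\top B)\gamma''-(B^\top\gamma'')T_0\big).
$$

Combining this with (5) yields

$$
z^\top\dot z=-k\|z\|^2+(1-\dot\sigma)z^\top B'+\dot\sigma(T_0^\top B)z^\top\gamma''+O\big(r(d+r^2)\big)\|z\|.
$$

Every term after the first is $O\big(r(d+r^2)\big)\|z\|$, and $d\le\|z\|+r^2$. At a point of $\Gamma$ where $\|z\|$ is largest, $z^\top\dot z=0$. At that point,

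$$
k\|z\|\le Cr(\|z\|+r^2).
$$

For small $c$, this gives $\|z\|\le Cr^3$ on $\Gamma$. Finally, $p-\gamma_r(\sigma)=z-(T_0^\top B)T_0=O(r^3)$ on $\Gamma$. ∎

**Lemma 9.** *If $\gamma$ is $C^3$ and $K_3=1+\max\|\gamma'''\|$, then $d\le CK_3\varepsilon^2$ on $\Gamma$.*

*Proof.* For every $\xi\in\mathcal C$,

$$
T(\xi)=T_0+\big(T_0^\top(\xi-\chi)\big)\gamma''+O(K_3\rho^2).
$$

For $\rho<2$ this follows from Taylor's formula, because the arc distance is at most $\pi\rho/2$. For $\rho\ge2$ the error is at most $2+\rho\le\rho^2$.

We have $\mathbb E[T_0^\top(\xi-\chi)]=T_0^\top F=b$. Federer's inequality and Lemma 1 give $\Pi\,\mathbb E[\xi-\chi]=O(\varepsilon^2)$. Hence, in $\mathcal T$,

$$
\Pi X=-ky+b\gamma''+O(K_3\varepsilon^2).
$$

The term $b\gamma''$ may be of first order, but $b$ is nearly a time derivative. Let

$$
\phi=r^2\ln(Z/\varepsilon)=-d^2/2+r^2\ln(L/\varepsilon).
$$

Lemma 1 gives $\phi=O(\varepsilon^2)$ in $\mathcal T$. By (6) and Lemma 5, $\dot\phi=F^\top X=b+O(\varepsilon^2)$.

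The vector $z=y-\phi\gamma''$ is orthogonal to $T_0$, so

$$
z^\top\dot z=z^\top\big(X-\dot\phi\gamma''-\phi\dot\sigma\gamma'''\big)=-k\|z\|^2+O(K_3\varepsilon^2)\|z\|.
$$

Evaluating at a maximum of $\|z\|$ on $\Gamma$ gives $\|z\|\le CK_3\varepsilon^2$. The result follows from $d\le\|z\|+|\phi|$. ∎

We can now prove **Proposition 1**. The fields $\Psi=HX$ and $X$ have the same oriented orbits. On a bounded forward orbit, $H$ lies between two positive constants. The two fields therefore have the same cycle, basin and return map, and exponential convergence carries over.

**First statement:** this follows from Lemmas 5 and 6. The integral of $k$ in the time of $X$ equals the integral of $G$ in the time of $\Psi$.

**Second statement:** this is Lemma 7. For $d\ge1/2$, admissibility gives $1/(kd)\le\Lambda(1+d)/d\le3\Lambda$.

**Third statement:** we have $d(\Gamma(s))=\|\Gamma(s)-\gamma(s)\|$. Taylor's formula gives $\|\gamma_r-\gamma\|\le\kappa r^2/2$. Uniform continuity of $\gamma''$ gives $\gamma_r-\gamma=\frac{r^2}2\gamma''+o(r^2)$ uniformly in $s$. Combine these with Lemma 8.

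**Fourth statement:** this is Lemma 9.

Restoring the unit of length gives the stated powers of $\tau$. ∎

**Proof of Proposition 2.** Let $\mathcal A$ be the set of initial conditions whose trajectories satisfy $d>1/2$ for all $t\ge0$. Let $\Phi_t$ be the flow from time $0$. Liouville's formula and Lemma 4 give

$$
e^{t/(40\Lambda r^2)}\int_{\mathcal A}Z(p,0)\,dp\le\int_{\Phi_t(\mathcal A)}Z(p,t)\,dp\le(2\pi r^2)^{n/2}.
$$

Letting $t\to\infty$ shows that $\mathcal A$ has measure zero. Lemma 5 applies to every other trajectory and gives the first two bounds. The third follows for small $c$, since $H\ge1/(2\Lambda)$ in $\mathcal T$. ∎

**Proof of Proposition 3.** Here we use the original units and do not assume (2).

**First statement:** let $m=\lfloor n/2\rfloor$, and consider the embedded constant-speed curve

$$
\xi(\theta)=m^{-1/2}(e^{i\theta},e^{2i\theta},\dots,e^{mi\theta})\in\mathbb C^m\subseteq\mathbb R^n.
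$$

We claim that $\tau\ge1/8$. By symmetry and Federer's criterion, it suffices to show that the normal component of $\xi(\theta)-\xi(0)$ at $\xi(0)$ has norm at most $4\rho^2$, where

$$
\rho^2=\|\xi(\theta)-\xi(0)\|^2=\frac4m\sum_{j=1}^m\sin^2\frac{j\theta}2=2-\frac2m\sum_{j=1}^m\cos j\theta.
$$

For $|\theta|\le\pi/m$, we have $\rho^2\ge4m^2\theta^2/(3\pi^2)$. The normal component has norm at most $m^2\theta^2/2\le4\rho^2$.

For $\pi/m\le|\theta|\le\pi$, we have $\sum_j\cos j\theta\le1/(2|\sin(\theta/2)|)\le m/2$. Thus $\rho\ge1$, and the normal component has norm at most $\rho\le4\rho^2$. This proves the claim.

At $p=0$ the Gaussian weights are constant, so $\Psi(0)=0$. There, $\Sigma$ is $1/(2m)$ times the orthogonal projection onto $\mathbb C^m$. The matrix $\operatorname{Cov}[T,\xi]$ is skew-symmetric, because the derivative of $\xi\xi^\top$ integrates to zero around the curve. The symmetric part of the Jacobian at $0$ is therefore $G(\Sigma/r^2-I)$.

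If $r\ge10\tau/\sqrt n$, then $2m\ge2n/3$ gives $2mr^2\ge25/24$. The symmetric part is then negative definite, so the origin is asymptotically stable.

**Second statement:** let the circle have radius $\tau$, and put $p_1=\xi_1+(H/G)T(\xi_1)$. The polar angles of $p_1$ and $\xi_1$ differ by $\arctan(H/G\tau)<h/2\tau$. So $\xi_1$ is the unique nearest sample throughout a small closed ball about $p_1$.

On this ball, the normalized weights of the other samples and their gradients tend uniformly to zero as $r\to0$. Hence $\Psi$ converges in $C^1$ to $G(p_1-p)$. The hyperbolic sink of this limit persists for small $r$.

**Third statement:** for $h=0$ we have $\mathbb E[q]=0$, since $q\,e^{-\|\xi-p\|^2/2r^2}$ is a derivative along the closed curve. Thus (7) reduces to the identity $a=G(M/r^2-n)$ of [1], which holds for every $r>0$. For each integer $j\ge1$, Liouville's formula gives

$$
\int Z(p)\exp\Big(\int_0^ja(\Phi_t(p))\,dt\Big)dp\le\int Z\,dp<\infty.
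$$

By Markov's inequality, the set where $\int_0^ja>2\ln j$ has $Z\,dp$-measure at most $j^{-2}\int Z\,dp$. By the Borel–Cantelli lemma, almost every trajectory satisfies, for all large $j$,

$$
\int_0^jd(p(t))^2\,dt\le\int_0^jM(p(t))\,dt\le nr^2j+\frac{2r^2\ln j}G.
$$

The integrand is nonnegative, so the bound on the upper limit extends from integer to real times. ∎
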